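# LOWER BOUNDS FOR LARGE-SCALE CONVEX MINIMIZATION WITH A KNOWN SPARSE HESSIAN PATTERN

Claude

*Autonomous unpublished manuscript*

A strongly convex quadratic whose Hessian has a known pattern with at most $s$ entries per row can be minimized with $O(s^2)$ gradients, whatever its condition number $\kappa$. We show that for general smooth strongly convex functions, with no bound on third derivatives, the cost is polynomial in $\kappa$ as soon as $s\ge4$. For fixed $s\ge4$ and $0<\eta\le1$, and all large $\kappa$, we construct such functions in $\kappa^{O(1/\eta)}$ variables on which every randomized algorithm needs $\kappa^{1/2-1/(s-1)-\eta}$ evaluations to halve the distance to the minimizer. This holds even if an evaluation returns all derivatives. With $\log_2\kappa$ entries per row and $\kappa^{O(\log\kappa)}$ variables, the bound is $\sqrt\kappa$ up to logarithmic factors. The accelerated gradient method, which ignores the pattern, is then nearly optimal.

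*Key words:* Unconstrained Optimization, Sparse Hessians, Truncated-Newton Methods, Oracle Complexity.

## 1. Introduction

We study the cost of solving

$$\underset{x\in R^n}{\text{minimize}}\quad f(x)\tag{1.1}$$

under two assumptions on $f$ and its Hessian $H$:

(1) $f$ is infinitely differentiable and $I\preceq H(x)\preceq\kappa I$ for all $x$.

(2) For all $x$, $H(x)$ vanishes outside a known symmetric pattern with at most $s$ positions in each row, the diagonal included.

No bound is placed on third or higher derivatives. An *evaluation* returns the value and all partial derivatives of $f$ at one point. An algorithm chooses these points adaptively, with unlimited storage, arithmetic and randomness. Starting from $x_0=0$, it is only asked to return a point $\hat x$ with

$$\|\hat x-x^*\|\le\tfrac12\|x_0-x^*\|,\tag{1.2}$$

where $x^*$ is the minimizer and the norm is Euclidean. The accelerated gradient method achieves (1.2) with $O(\sqrt\kappa)$ gradients and makes no use of (2) [16].

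Dembo and Steihaug [6, Section 3.1] describe two ways to run a truncated-Newton method on gradients alone. One spends a gradient difference on each conjugate gradient step. The other uses the pattern to estimate the whole Hessian, which takes $O(s^2)$ differences [5, 18] (see [14] for sharper counts). They propose a hybrid of the two, and expect it to be much the more efficient choice when the Hessian can be stored.

For a quadratic the estimate is exact, so the number of gradients does not depend on $\kappa$. A similar advantage appears close to a solution. This leaves a global question: how many evaluations can a known sparsity pattern save?

The existing theory does not answer it, for three reasons.

(i) Nesterov's worst-case function is tridiagonal, but his bound applies only to methods that stay in the span of past gradients [16]. Sparse differencing minimizes that function with four gradients.

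(ii) Bounds for unrestricted algorithms rest on hidden dense directions or rotations, which fill the Hessian. This is so for gradients [15, 19], matrix-vector products [7], Hessians [1, 2] and occasional Hessians [20].

(iii) Structure can remove the condition number. Dong, Jiang, Lee, Padmanabhan and Ye [9] minimize a sum of convex Lipschitz elements, each in a bounded number of variables, with logarithmically many subgradients per element on average. Their method selects elements one at a time.

In this paper we prove that, in the worst case, (1.2) requires

$$\kappa^{1/2-1/(s-1)}\big/(\log\kappa)^{O(1)}$$

evaluations for every $s\ge4$, in dimension $\kappa^{O(\log\kappa)}$. For fixed $s$, an arbitrarily small loss in the exponent makes the dimension polynomial in $\kappa$. Four entries per row thus force nearly $\kappa^{1/6}$ evaluations, and the exponent tends to the dense value $1/2$ as $s$ grows. We know of no published lower bound, polynomial in $\kappa$, for unrestricted algorithms and a known pattern with bounded $s$.

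Several ingredients are borrowed. They are pointer chasing [17], the storage of bits in disjoint caps of a convex body [3, 10], secret sharing by parity, the flow formulation of parity [4], list recovery [13], incoherent matrices from finite fields [8], and dual certificates for $\ell_1$ minimization [11]. The new step is to combine them in one convex function that is both sparse and nearly as well conditioned as the dense examples.

Section 2 gives the construction and the theorems. Section 3 discusses other cost measures. The proofs are in the Appendix.

## 2. Sparse functions that are hard to minimize

No family of quadratics can give the bound. Moreover, a sparse function is a sum of small pieces, and one evaluation probes all of them at once. We therefore store a long table of bits in each piece and let the minimizer trace a path through a network. The path found so far determines which table entries must be read next.

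Throughout, $C$ denotes an absolute constant whose value may change. Fix a large integer $C_1$, and then a much larger constant $C_0$. The parameters are integers $r,J,d,N$ satisfying

$$r\ge C_0,\quad 3\le J\le r,\quad 3\le d\le r,\quad 1\le N\le q^{1-2/d}r^{-C_0},\qquad q=2^r.\tag{2.1}$$

Here $N$ is the number of evaluations allowed. Put

$$\begin{gathered}
G=2^{\lceil3r/J\rceil},\quad D=7r,\quad \nu=J\log_2(Gq^3),\quad w=\nu+r,\quad m=2+w(d-1),\\
k=Nr^{C_1},\quad M=4N,\quad \delta=M^{-2/(d-2)}/16,\quad \zeta=1/q,\quad \epsilon=q^{-J/2}.
\end{gathered}$$

*Lines, states and stations.* Let $\mathbb F$ be the field with $q$ elements, and fix a set of $Gq$ slopes in $\mathbb F^2$. For each slope $\alpha$ and each $\beta\in\mathbb F^2$, take the line $\{(a,\beta+a\alpha):a\in\mathbb F\}$ in $\mathbb F^3$. These $Gq^3$ lines form a set $\mathcal L$. Let $W$ map the coordinate vector $e_\ell$, $\ell\in\mathcal L$, to $q^{-1/2}$ times the indicator of $\ell$. Lemma A.1 gives a sparse factorization $W=W_D\cdots W_1$.

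A *state* is a $J$-tuple of lines. We also identify the states with the $2^\nu$ strings of $\nu$ bits. A *station* is a $J$-tuple of points of $\mathbb F^3$. It *belongs* to a state if each point lies on the corresponding line. Each state has $q^J$ stations, and there are $G^J\ge q^3$ times as many states as stations. Lemma A.2 gives each state $\sigma$ addresses $c_1(\sigma),\dots,c_w(\sigma)$ in $[M]=\{1,\dots,M\}$.

*Cones with caps removed.* A maximal $4\sqrt\delta$-separated subset of the unit ball of $R^{d-2}$ has at least $M$ points, by comparison of volumes. Lifting it to a hemisphere gives unit vectors $\omega_1,\dots,\omega_M\in R^{d-1}$ at mutual distance at least $4\sqrt\delta$. For $(a,u)\in R\times R^{d-1}$ and $Y\subset[M]$, define

$$\begin{gathered}
\phi_c(a,u)=\omega_c^Tu-(1-\zeta)a-\zeta,\\
K(Y)=\{(a,u):(1-\delta)\|u\|\le a,\ \ \phi_c(a,u)\le0\text{ for all }c\in Y\}.
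\end{gathered}$$

*The hidden data.* Draw independent fair bits $b_1,\dots,b_k$. Let $\mathrm{next}(\sigma,b)$ be the string $\sigma$ with its first bit deleted and $b$ appended. The *true path* is given by $\sigma_1=0\cdots0$ and $\sigma_{t+1}=\mathrm{next}(\sigma_t,b_t)$.

For each level $t\le k$ and each station, draw $w$ tables $\tau_1,\dots,\tau_w:[M]\to\{0,1\}$. All entries are independent fair bits, conditioned on

$$\tau_1(c_1(\sigma_t))\oplus\cdots\oplus\tau_w(c_w(\sigma_t))=b_t\tag{2.2}$$

at every station of level $t$ that belongs to $\sigma_t$. Here $\oplus$ is addition modulo 2.

The function is built in four steps.

**Step 1 (network).** For $t\le k$, let $\lambda_{t,\sigma,b}\ge0$ be the flow on an arc from node $(t,\sigma)$ to node $(t+1,\mathrm{next}(\sigma,b))$. Supply one unit at $(1,\sigma_1)$, and impose conservation at all nodes of levels $t\le k$.

**Step 2 (channels).** Give the arc $(t,\sigma,b)$ the label

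$$(1-b,\ b,\ \omega_{c_1(\sigma)},\dots,\omega_{c_w(\sigma)})\in R^m.$$

Each level has one *channel* for each of the $m$ coordinates. If that coordinate is $\gamma(\sigma,b)$, the channel consists of vectors $z^0,\dots,z^{JD}$ constrained by

$$\sum_b\gamma(\sigma,b)\lambda_{t,\sigma,b}-z^0(\sigma)=0,\qquad U_iz^{i-1}-z^i=0.\tag{2.3}$$

For $1\le j\le J$ and $1\le i\le D$, the matrix $U_{(j-1)D+i}$ applies $W_i$ to the $j$th of the $J$ indices. Thus $z^{JD}=W^{\otimes J}z^0$ is indexed by stations. The channel is charged

$$(D+1)\sum_{j=0}^{J-1}q^{-j/2}\|z^{jD}\|_1.\tag{2.4}$$

**Step 3 (stations).** At a given level and station, write the $m$ channel outputs as $(a_0,a_1,u_1,\dots,u_w)$ with $u_i\in R^{d-1}$. For $1\le i\le w$ and $\rho,b\in\{0,1\}$, let $\pi_{i,\rho,b}\ge0$ be the flow on an arc from $(i-1,\rho)$ to $(i,\rho\oplus b)$. Supply $a_\rho$ at $(0,\rho)$, and impose conservation at every node except $(w,0)$. For each $i$ and $b$, require

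$$\big(a_0+a_1-\delta(\pi_{i,0,b}+\pi_{i,1,b}),\ u_i\big)\in\epsilon K(\{c:\tau_i(c)\ne b\}).\tag{2.5}$$

**Step 4 (smoothing).** Collect all these variables in a vector $z$, and form the program

$$\text{minimize}\quad\tfrac12\|z\|^2+\sum_ih_i(A_iz).\tag{2.6}$$

Each $h_i$ is either one scalar term of (2.4) or the indicator function of one constraint. Compute the vectors $A_iz$ by a circuit of copies and additions, and penalize the circuit equations. Replace each $h_i$ by its Moreau envelope, and mollify. The result is $f$. Lemma A.5 gives the details.

Only the sets in (2.5) depend on the hidden data. When all the flow at a level passes through one state $\sigma$, they force its stations to use the bit $\tau_i(c_i(\sigma))$ at step $i$. The flow can then leave $\sigma$ only by the arc that the parity of these bits selects.

The main difficulty is that a convex program can divide its flow. A mixture of two directions $\omega_c$ can lie inside the cone and escape the test. Two lines share at most one of their $q$ points, so the gain from mixing is small, and the charge (2.4) cancels it. Doing this in $J$ stages keeps the Lagrange multipliers small.

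The construction has four properties.

*Property 1.* The true path solves (2.6), with multipliers at most about $q\sqrt G$ times as large as the solution.

*Property 2.* The Hessian of $f$ has at most $d+1$ entries per row. Its condition number is at most the square of that ratio, up to powers of $r$.

*Property 3.* One evaluation reads at most two entries of each table.

*Property 4.* With high probability, $N$ evaluations reveal nothing about the bits $b_t$ with $t>N\nu$.

Call a probability distribution on finitely many functions *$(n,s,\kappa,N)$-hard* if

- the functions satisfy (1) and (2) on $R^n$ with one common pattern, and
- every algorithm making at most $N$ evaluations achieves (1.2) with probability at most $1/100$, even if it knows the distribution.

In particular, every such algorithm fails with probability at least $0.99$ on some fixed function.

**Theorem 2.1.** *Under (2.1), the construction is $(n,d+1,\kappa,N)$-hard with $n\le q^{4J+2}$ and $\kappa=r^Cq^{2+3/J}$.*

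Keeping $J$ fixed gives polynomial dimension.

**Theorem 2.2.** *Fix $s\ge4$ and $0<\eta\le1$. For all sufficiently large $\kappa$ there is an $(n,s,\kappa,N)$-hard distribution with*

$$n\le\kappa^{9/\eta},\qquad N\ge\kappa^{1/2-1/(s-1)-\eta}.$$

Taking $J=r$ makes the loss logarithmic, uniformly in $s$.

**Theorem 2.3.** *For all $\kappa$ above an absolute constant and all $s\ge4$, there is an $(n,s,\kappa,N)$-hard distribution with*

$$n\le\kappa^{1+\log_2\kappa},\qquad N\ge\kappa^{1/2-1/(s-1)}(\log\kappa)^{-C}.$$

*Hence, for $s\ge\log_2\kappa$ and unrestricted dimension, the worst-case cost of (1.2) lies between $\sqrt\kappa\,(\log\kappa)^{-C}$ and $C\sqrt\kappa$ evaluations.*

## 3. Extensions

### 3.1. *Major iterations and unassembled functions*

All products with the exact Hessian at one point cost a single evaluation in our model. The theorems therefore bound the number of major iterations plus linesearch trials of any Newton-type method, even when its minor iterations are free. No forcing sequence, and no preconditioner computed from the evaluations, avoids the bound.

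The functions are also partially separable in the sense of [12]. Each is a sum of smooth convex elements in at most $s-1$ variables. The unknown elements act on disjoint groups of variables, and the proof treats each of them separately. The theorems thus remain true if an evaluation returns all derivatives of every element, each at a point of its own. In particular, the selective evaluations of [9] cannot be replaced by polylogarithmically many sweeps over all the elements, even for elements in three variables.

### 3.2. *Function values*

**Corollary 3.1.** *Fix $s\ge4$ and $\eta>0$. For all large $N$ there is a distribution on smooth convex functions satisfying (2) and $0\preceq H\preceq I$, in dimension polynomial in $N$, with the following property. The output of any algorithm making $N$ evaluations satisfies*

$$f(\hat x)-f(x^*)\ge\frac{\|x_0-x^*\|^2}{N^{2+4/(s-3)+\eta}}$$

*with probability at least $0.99$.*

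The accelerated gradient method attains the exponent 2 without using the pattern.

## 4. Conclusion

Sparse differencing removes the condition number from the evaluation count for quadratics. No method can do the same for all smooth strongly convex functions, even with four entries per row. In the worst case, and up to logarithmic factors, a pattern with $s\ge4$ entries per row saves at most a factor $\kappa^{1/(s-1)}$ over the accelerated gradient method.

A larger global advantage for the hybrid of [6] must therefore come from further assumptions, such as a slowly varying Hessian or a special pattern. Our patterns are built for the purpose, and the theorems say nothing about banded or grid patterns, or about $s\le3$. We do not claim that the exponent is optimal for fixed $s$. The bounds concern a fixed reduction of the error and carry no additional factor for high accuracy.

## Appendix

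Put $E=J(2D+1)+1$ and $B=w+2+mE$, and let $\Theta=C(m+3)^2$ be the constant of Lemma A.5. The numbers $\nu,w,m,E,B,\Theta$ are bounded by fixed powers of $r$. By (2.1), $N^{d/(d-2)}\le qr^{-C_0}$. Choosing $C_1$ and then $C_0$ large therefore gives

$$16\Theta^2(N+1)\nu\le k,\qquad 4wBk\le\delta q.\tag{A.1}$$

In particular $M\le k\le q$, $\zeta\le\delta$ and $E\le q/2$.

**Lemma A.1.** *There is a factorization $W=W_D\cdots W_1$ in which each factor has at most $Gq^3$ rows. Each row and column of a factor has at most two nonzeros, of modulus at most 1. With $X_i=W_i\cdots W_1$, every line $\ell$ satisfies*

$$\|X_ie_\ell\|=1,\qquad\|(W_i\cdots W_{i'+1})^TX_ie_\ell\|^2\le1+G\qquad(0\le i'\le i\le D).\tag{A.2}$$

*Moreover, $0\le(We_{\ell'})^TWe_\ell\le1/q$ for $\ell'\ne\ell$.*

**Proof.** The last claim holds because two lines share at most one point.

For the factorization we use the finite projection-slice formula. Let $\chi(a)=(-1)^{\operatorname{Tr}a}$, and let $\ell=(\alpha,\beta)$. The orthogonal Fourier transform of $We_\ell$ at $(\xi_0,\xi)\in\mathbb F\times\mathbb F^2$ equals $q^{-1}\chi(\xi\cdot\beta)$ if $\xi_0=\xi\cdot\alpha$, and is zero otherwise. Hence $W$ is the composition of three maps:

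(a) the Fourier transform in $\beta$, for each $\alpha$;

(b) summation over the fibres of $(\alpha,\xi)\mapsto(\xi\cdot\alpha,\xi)$;

(c) the inverse Fourier transform on $\mathbb F^3$.

Maps (a) and (c) are Walsh–Hadamard transforms. They are products of $2r$ and $3r$ orthogonal butterfly factors, respectively. A fibre in (b) has at most $Gq\le2^{2r}$ members, so (b) takes $2r$ rounds of pairwise addition. The last round also supplies zeros for the empty fibres.

The orthogonal factors do not affect (A.2), so it suffices to take $i'$ and $i$ within (b). There $X_ie_\ell$ has $q^2$ nonzero entries $\pm1/q$, since entries with different $\xi$ are never added. This gives the equality.

Transposed additions only copy entries. They copy nonzero ones only to partial sums within the fibres that meet $\{\alpha\}\times\mathbb F^2$. The union of these fibres is $\{(\alpha',\xi):\xi\cdot\alpha'=\xi\cdot\alpha\}$, which has $q^2+(Gq-1)q\le(1+G)q^2$ members. This gives the inequality. ∎

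**Lemma A.2.** *The addresses can be chosen so that, for any sets $P_1,\dots,P_w\subset[M]$ of size at most $2N$, at most $2Nw$ states satisfy $c_i(\sigma)\in P_i$ for all $i$.*

**Proof.** Choose the addresses independently and uniformly. We may assume $|P_i|=2N=M/2$, and there are at most $M^{2Nw}$ such choices of sets. For each choice, the probability that at least $2Nw+1$ states qualify is at most

$$(2^\nu2^{-w})^{2Nw+1}=q^{-2Nw-1}\le M^{-2Nw-1}.$$

The union bound is less than 1. ∎

**Lemma A.3.** *Let $Y\subset[M]$.*

(a) *$K(Y)$ contains $0$. If $c\notin Y$, it contains $(1-\delta,\omega_c)$. If $c\in Y$, it contains $(1,\omega_c)$ and has the outer normal $(\zeta-1,\omega_c)$ there.*

(b) *Every $v\in R^d$ has an index $c(v)$, independent of $Y$, with the following property. On the ball of radius $\zeta/2$ about $v$, the distance to $K(Y)$ depends on $Y$ only through whether $c(v)\in Y$.*

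**Proof.** For $c\ne c'$ we have $\|\omega_c+\omega_{c'}\|^2\le4-16\delta\le4(1-\delta)^4$. Since $\zeta\le\delta$, it follows that

$$\phi_c+\phi_{c'}\le-2\zeta\quad\text{on }K(\emptyset).\tag{A.3}$$

The three points in (a) lie in $K(\emptyset)$, and $\phi_c(0)<0=\phi_c(1,\omega_c)<\phi_c(1-\delta,\omega_c)$. So (a) follows from (A.3).

For (b), let $p$ be the projection of $v$ on $K(\emptyset)$. By (A.3), at most one index has $\phi_c(p)>-\zeta$. Call it $c=c(v)$, choosing arbitrarily if there is none.

Let $\|v'-v\|\le\zeta/2$, and let $p'$ be the projection of $v'$ on $K(\emptyset)$. Projection is nonexpansive and each $\phi_{c'}$ is $\sqrt2$-Lipschitz, so $\phi_{c'}(p')<0$ for all $c'\ne c$. If $c\notin Y$ or $\phi_c(p')\le0$, then $p'$ is also the projection on $K(Y)$. Otherwise the projection of $v'$ on $K(\{c\})$ satisfies $\phi_c=0$. By (A.3) it lies in $K(Y)$, and so it is the projection on $K(Y)$. ∎

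Let $A$ be the matrix obtained by stacking the $A_i$ of (2.6). It does not depend on the hidden data. Its entries have modulus at most 1, it has no zero row, and each row and column has at most $m+3$ nonzeros.

Define $\bar z$ as follows. Send one unit along the true path, and fill the channels according to (2.3). At level $t$, each station belonging to $\sigma_t$ then receives $\epsilon$ times the label of the true arc. Call these stations *active*. The others receive zero and carry no flow. In an active station, send $\epsilon$ units from $(0,b_t)$, using the bit $\tau_i(c_i(\sigma_t))$ at step $i$. By (2.2) this flow ends at $(w,0)$.

Lemma A.3(a) shows that $\bar z$ is feasible. Every level contributes the same amount, $1+(JD+1)(1+w)+w$, to $\|\bar z\|^2$.

**Lemma A.4.** *There are multipliers $y_i\in\partial h_i(A_i\bar z)$ with*

$$\bar z+A^Ty=0,\qquad\|y\|\le\varrho\|\bar z\|,\qquad\varrho^2=CmGq^2.\tag{A.4}$$

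**Proof.** We use the usual optimality conditions for flows. Write conservation as supply plus inflow minus outflow equals zero. Its multiplier is the *potential* $V$ of the node, and $V=0$ at nodes with no equation. The *cost* of an arc is the part of its component of $\bar z+A^Ty$ that comes from neither conservation nor its sign constraint. That component can be made zero if the reduced cost

$$\text{cost}+V(\text{head})-V(\text{tail})$$

is nonnegative, and is zero when the arc carries flow. The multiplier of the sign constraint is then minus the reduced cost.

We work backwards from the stations. Put

$$\Lambda=q/(2w),\qquad\theta=(1-\zeta)\delta\Lambda.$$

By (A.1), $w\le kB\le\theta\le\Lambda$.

*Stations.* At inactive stations all multipliers are zero. At an active station of level $t$, write $c_i=c_i(\sigma_t)$. Give (2.5) the multiplier $\epsilon\Lambda(\zeta-1,\omega_{c_i})$ if $b\ne\tau_i(c_i)$, and zero otherwise. Lemma A.3(a) permits this.

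An arc carrying flow now costs $\epsilon$, an arc with the wrong bit costs $\epsilon\theta$, and the remaining arcs cost zero. In layer $i$, give the visited node the potential $\epsilon(w-i)$ and the other node the potential $\epsilon\theta$. The reduced costs at step $i$ are:

| Tail | Head | Reduced cost |
|---|---|---|
| visited | visited | $0$ |
| visited | unvisited | $\epsilon(2\theta-w+i-1)$ |
| unvisited | visited | $\epsilon(w-i)$ |
| unvisited | unvisited | $0$ |

All are nonnegative. To the component of $A^Ty$ at a channel output, the station contributes $\epsilon P$, where

$$P=\begin{cases}w-w(1-\zeta)\Lambda&\text{for }a_{b_t},\\ \theta-w(1-\zeta)\Lambda&\text{for }a_{1-b_t},\\ \text{the corresponding coordinate of }\Lambda\omega_{c_i}&\text{for a coordinate of }u_i.\end{cases}\tag{A.5}$$

This number is the same at all active stations of the level, and $|P|\le q/2$.

*Channels.* Fix a channel of level $t$, and put $\gamma=\gamma(\sigma_t,b_t)\in[-1,1]$. Its layers are $\bar z^i=\gamma\psi^i$, where $\psi^i=U_i\cdots U_1e_{\sigma_t}$ is a tensor product of $J$ unit vectors. The vector $\psi^{jD}$ equals $q^{-j/2}$ on its support.

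Let $y^0,\dots,y^{JD}$ be the multipliers of (2.3). Let $p^i$ be the chosen subgradient of (2.4) in layer $i$, which is zero in uncharged layers. Stationarity requires

$$y^{JD}=(P+\gamma)\psi^{JD},\qquad y^i=\gamma\psi^i+U_{i+1}^Ty^{i+1}+p^i\quad(i<JD).\tag{A.6}$$

We show by downward induction that one can arrange $y^{jD}=P_j\psi^{jD}$, where

$$P_J=P+\gamma,\qquad P_{j-1}=P_j+\gamma D+(D+1)\operatorname{sign}\gamma$$

and $\operatorname{sign}0=0$. These numbers satisfy $|P_j|\le|P|+E\le q$.

Assume the claim for $j$, and let $\ell$ be the $j$th line of $\sigma_t$. Apply (A.6) $D$ times. The vector $y^{(j-1)D}-p^{(j-1)D}$ is then $\psi^{(j-1)D}$ with its $j$th factor $e_\ell$ replaced by

$$P_jW^TWe_\ell+\gamma\sum_{i=0}^{D-1}X_i^TX_ie_\ell.$$

By Lemma A.1, the entry of this factor at $\ell$ is $P_j+\gamma D$. Every other entry has modulus at most $|P_j|/q+D\le D+1$.

Off the support of $\psi^{(j-1)D}$, the whole vector therefore has entries of modulus at most $(D+1)q^{-(j-1)/2}$. This is the weight in (2.4), and $\bar z$ vanishes there, so $p^{(j-1)D}$ may be chosen to cancel them. On the support take $p^{(j-1)D}=(D+1)(\operatorname{sign}\gamma)\psi^{(j-1)D}$. This completes the induction.

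Thus $y^0=P_0e_{\sigma_t}$, where $P_0-P$ has the sign of $\gamma$ and modulus at most $E$. By (A.2) and (A.6), every $y^i$ and $p^i$ has norm at most $C\sqrt G\,q$.

*Network.* Since each $y^0$ is supported at $\sigma_t$, arcs leaving any other state cost zero. By (A.5) and $w\zeta\Lambda=\frac12$, the true arc at level $t$ costs $w+\frac32$ plus a number in $[0,mE]$. The other arc from $\sigma_t$ costs $\theta+\frac12$ plus a number in $[0,mE]$. These two costs lie in $[0,B]$ and $[\theta,\theta+B]$, respectively.

Give $(t,\sigma_t)$ the total cost of the true arcs from level $t$ onward as its potential. This lies in $[0,kB]$. Give all other nodes potential zero. True arcs then have reduced cost zero. Arcs leaving the true path have reduced cost at least $\theta-kB\ge0$. Every other arc has reduced cost $V(\text{head})\ge0$. Stationarity now holds for all variables.

*Size.* Consider one level. The network has at most three nonzero multipliers, each of size $O(q)$. Each of the $\epsilon^{-2}$ active stations has $O(w)$ multipliers of norm $O(\epsilon q)$. The channels contribute $O(mJDGq^2)$ to $\|y\|^2$. Since $\|\bar z\|^2\ge kJD$, (A.4) follows. ∎

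**Lemma A.5.** *Step 4 can be carried out so that:*

(a) *$f$ satisfies (1) with $\kappa\le C\Theta^8\varrho^2$, and (2) with $s=d+1$ and a fixed pattern;*

(b) *$\|x^*-T\bar z\|\le\|\bar z\|/10$, where $T$ is a fixed linear map with $\|z\|\le\|Tz\|\le\Theta\|z\|$;*

(c) *an evaluation is determined by at most two entries of each table, at positions that depend only on the evaluation point.*

**Proof.** For each variable $z_j$, create a chain of copies, one for each nonzero $A_{ij}$. Attach to each copy a new variable, called a *term*, defined as $A_{ij}$ times that copy.

For a row of $A$ with terms $t_1,\dots,t_l$, introduce variables defined by

$$o_1=t_1,\qquad o_j'=o_{j-1}+t_j,\qquad o_j=o_j'\quad(2\le j\le l).$$

The *output* of the row is $o_l$.

Let $x$ consist of $z$ and all the new variables, and write the defining equations as $Rx=0$. Then $\|R\|\le3$. Each variable shares equations with at most three others, and each output with only one. Let $v$ be the vector of outputs, with blocks $v_i$ corresponding to the $A_i$.

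Let $Tz$ be the solution of $Rx=0$ that extends $z$. The difference $x-Tz$ is a linear function of $Rx$. Both the matrix of this function and $T$ have entries of modulus at most 1, with $O((m+3)^2)$ nonzeros in each row and column. Hence, with $\Theta=C(m+3)^2$,

$$\|T\|\le\Theta,\qquad\|v-Az\|\le\|x-Tz\|\le\Theta\|Rx\|.\tag{A.7}$$

Put $\mu=1/(4000\Theta^4)$ and $L=\varrho^2/\mu$, and let $h^L(v)=\min_p\{h(p)+\frac L2\|v-p\|^2\}$. Define

$$F(x)=\tfrac12\|z\|^2+\tfrac\mu2\|x\|^2+\tfrac L2\|Rx\|^2+\sum_ih_i^L(v_i).$$

This function is $\mu$-strongly convex, and its gradient is $11L$-Lipschitz. A block $v_i$ has at most $d$ coordinates, so an output interacts with at most $d$ other variables. Any other variable interacts with at most $3\le d$.

Let $\bar F$ be the value of (2.6) at $\bar z$. Since $h^L\le h$,

$$F(T\bar z)\le\bar F+\tfrac12\mu\Theta^2\|\bar z\|^2.$$

The subgradient inequality gives

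$$h_i^L(v_i)\ge h_i(A_i\bar z)+y_i^T(v_i-A_i\bar z)-\|y_i\|^2/(2L).$$

Summing, and using (A.4) and (A.7), we obtain

$$\begin{aligned}F(x)&\ge\bar F+\tfrac12\|z-\bar z\|^2-\Theta\|y\|\|Rx\|+\tfrac L2\|Rx\|^2-\|y\|^2/(2L)\\&\ge\bar F+\tfrac12\|z-\bar z\|^2+\tfrac L4\|Rx\|^2-2\mu\Theta^2\|\bar z\|^2.\end{aligned}$$

As $L\ge2$, the minimizer of $F$ satisfies $\|z-\bar z\|^2+\|Rx\|^2\le5\mu\Theta^2\|\bar z\|^2$. By (A.7), its distance from $T\bar z$ is at most $\sqrt{10\mu}\,\Theta^2\|\bar z\|=\|\bar z\|/20$.

Let $f$ be the convolution of $F/\mu$ with a smooth product probability density of small compact support. This preserves the curvature bounds and the set of variables in each summand, which gives (a). If the support is small enough, the minimizer moves by at most $\|\bar z\|/20$ for all hidden data. This gives (b).

The only summands of $F$ that depend on the hidden data are the functions $\frac L2\operatorname{dist}(v_i,\epsilon K(Y))^2$, two for each table. Take the support inside the ball of radius $\epsilon\zeta/4$. By Lemma A.3(b), each mollified summand is then determined near the evaluation point by one table entry. This gives (c). ∎

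**Proof of Theorem 2.1.** Lemma A.5(a) and $G\le2q^{3/J}$ give the pattern and the bound on $\kappa$. Counting variables gives $n\le r^Ck2^\nu\le q^{4J+2}$. It remains to bound the probability of (1.2). By averaging, we may assume that the algorithm is deterministic and makes exactly $N$ evaluations.

*A modified experiment.* Draw $b_1,\dots,b_k$ first, and generate the tables during the run. At evaluation $i$:

(i) complete all tables of levels $t\le i\nu$ according to their conditional distribution;

(ii) at levels $t>i\nu$, draw only the new entries that the evaluation reads.

Call a state $\sigma$ *exposed* at level $t$ if, at some station of that level belonging to $\sigma$, all $w$ entries $\tau_j(c_j(\sigma))$ have been read. Call evaluation $i$ *lucky* if, after it, $\sigma_t$ is exposed at level $t$ for some $t>i\nu$.

Any $w-1$ of the bits in (2.2) are independent and fair. So, before the first lucky evaluation, all entries drawn in (ii) are independent fair bits.

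In the *modified experiment*, (ii) always draws independent fair bits, and (i) ignores any parity condition whose entries have all been drawn. The two experiments can be coupled so that they agree unless some evaluation is lucky. In the modified experiment, the first $i$ answers are independent of the bits $b_t$ with $t>i\nu$. All probabilities below refer to it.

*Lucky evaluations are rare.* Fix $t>\nu$, and let $i\le N$ be the largest index with $i\nu<t$. The positions read in evaluations $1,\dots,i$ are determined by the first $i-1$ answers. The state $\sigma_t=(b_{t-\nu},\dots,b_{t-1})$ is uniform and independent of those answers.

By Lemma A.5(c), at most $2N$ entries of each table are read. By Lemma A.2, each station then exposes at most $2Nw$ states. So $\sigma_t$ is exposed after evaluation $i$ with probability at most $2Nw/G^J$. Summing over $t$ and using (A.1),

$$\Pr(\text{some evaluation is lucky})\le2Nwk/q^3\le1/q.\tag{A.8}$$

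*The output misses the later levels.* Let $Z_t(\sigma)$ consist of the following variables of level $t$: the two arcs leaving $\sigma$, the channel variables in the supports of the vectors $U_i\cdots U_1e_\sigma$, and the arcs of the stations belonging to $\sigma$. The part of $\bar z$ at level $t$ is supported in $Z_t(\sigma_t)$.

For uniform $\sigma$, a fixed variable lies in $Z_t(\sigma)$ with probability at most $q^{-2}$. Indeed, membership requires at least one line of $\sigma$ either to equal a given line or to pass through a given point.

Let $Z$ be the union of the sets $Z_t(\sigma_t)$ over $t>(N+1)\nu$. Put $g=T^T\hat x/\|\hat x\|$, with $g=0$ if $\hat x=0$. Then $\|g\|\le\Theta$, and each of these $\sigma_t$ is uniform and independent of $g$. The restriction $g_Z$ therefore has mean square norm at most $\Theta^2/q^2$. Markov's inequality and (A.1) give

$$\Pr(\|g_Z\|\ge\tfrac14)\le16\Theta^2/q^2\le1/q.\tag{A.9}$$

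Now suppose that (1.2) holds in the original experiment. Then $\hat x\ne0$, and the angle between $\hat x$ and $x^*$ is at most $30^\circ$. By Lemma A.5(b),

$$g^T\bar z\ge\Big(\frac{\sqrt3}2\cdot\frac9{10}-\frac1{10}\Big)\|\bar z\|\ge\tfrac12\|\bar z\|.$$

All levels of $\bar z$ have equal norm. By (A.1), the first $(N+1)\nu$ levels thus contribute at most

$$\Theta\sqrt{(N+1)\nu/k}\;\|\bar z\|\le\tfrac14\|\bar z\|$$

to $g^T\bar z$. Hence $\|g_Z\|\ge\frac14$. By the coupling, (A.8) and (A.9), the probability of (1.2) is at most $2/q\le1/100$. ∎

**Proof of Theorems 2.2 and 2.3.** Hardness is preserved when $s$ or $\kappa$ is increased. In both cases take the largest $r$ with $r^Cq^{2+3/J}\le\kappa$, and put $N=\lfloor q^{1-2/d}r^{-C_0}\rfloor$. Note that $q^2\le\kappa$.

For Theorem 2.2, take $d=s-1$ and $J=\lceil3/\eta\rceil$. Then $q\ge\kappa^{1/2-\eta/4}(\log\kappa)^{-C}$. For large $\kappa$, (2.1) holds and $N\ge\kappa^{1/2-1/d-\eta}$. Also $n\le\kappa^{2J+1}\le\kappa^{9/\eta}$.

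For Theorem 2.3, take $J=r$ and $d=\min\{s-1,r\}$. Then $q^{3/J}=8$, so $q\ge\sqrt\kappa\,(\log\kappa)^{-C}$. This gives the bound on $N$ when $d=s-1$. When $d=r$ it follows from $q^{1-2/d}=q/4$. Also $n\le\kappa^{2r+1}\le\kappa^{1+\log_2\kappa}$. Finally, $\kappa^{1/(s-1)}$ is bounded when $s\ge\log_2\kappa$, and the accelerated gradient method supplies the upper bound. ∎

**Proof of Corollary 3.1.** Put $\kappa=N^{2+4/(s-3)+\eta}/8$. The reciprocal of $\frac12-\frac1{s-1}$ is $2+\frac4{s-3}$. So Theorem 2.2, with a sufficiently small loss in its exponent, applies to $N$ evaluations when $N$ is large. Divide its functions by $\kappa$. Whenever (1.2) fails, strong convexity gives $f(\hat x)-f(x^*)\ge\|x_0-x^*\|^2/(8\kappa)$. ∎
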